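# The Glivenko–Cantelli theorem for center-outward distribution functions: nonconvex supports and degenerate densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the Glivenko–Cantelli theorem holds for every distribution. Its center-outward version in $\mathbb R^d$, due to Hallin, del Barrio, Cuesta-Albertos and Matrán, rests on the continuity of a transport map over the whole space. For $d\ge3$, the available criteria for this continuity essentially require a convex support. We show that neither convexity nor upper and lower bounds on the density are needed. It is enough that the distribution does not concentrate near hyperplanes at small scales and is doubling near its medians. The second condition disappears when the spherical uniform reference is replaced with the Lebesgue-uniform one. The first holds for arbitrary Lipschitz supports, densities with zeros and poles of power type, log-concave densities, and finite mixtures of these. For bounded supports, we also obtain global Hölder continuity and a polynomial rate of uniform convergence. For an arbitrary density, the limiting error under the least favorable grids equals the largest jump of the distribution function. Examples show that neither condition can be omitted when $d\ge3$.

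*MSC:* Primary 62G30; secondary 49Q22, 35J96.

*Keywords:* Multivariate ranks; Glivenko–Cantelli theorem; measure transportation; boundary regularity; nonconvex support.

## 1. Introduction

A univariate empirical distribution function converges uniformly whatever the law of the observations. Gaps in the support make no difference, and neither do zeros or poles of the density.

For $d\ge2$, Hallin et al. (2021), building on Chernozhukov et al. (2017), defined a center-outward distribution function $\mathbf F_\pm$ by measure transportation. The resulting ranks and signs are distribution-free under every density. Their uniform consistency, however, is tied to the shape of the support and to bounds on the density. This paper removes most of those restrictions.

### 1.1. Ranks and the Glivenko–Cantelli property

Let $\mathbf F^{(n)}_\pm$ be the optimal assignment of a sample $Z_1,\dots,Z_n$ to a grid in the unit ball, and let $\overline{\mathbf F}{}^{(n)}_\pm$ be a cyclically monotone interpolation of it. Propositions 2.4 and 3.3 of Hallin et al. (2021) state that, almost surely,

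$$\max_{1\le i\le n}\|\mathbf F^{(n)}_\pm(Z_i)-\mathbf F_\pm(Z_i)\|\to0,\tag{1.1}$$

$$\sup_{x\in\mathbb R^d}\|\overline{\mathbf F}{}^{(n)}_\pm(x)-\mathbf F_\pm(x)\|\to0 .\tag{1.2}$$

Both are proved over a class $\mathcal P_d^\pm$ of distributions whose quantile function is a homeomorphism on the punctured ball. Ghosal and Sen (2022) treat other reference distributions, and Segers (2022) replaces the homeomorphism property, in essence, with single-valuedness.

In all these results, the hypothesis concerns the unknown transport map. It thus remains to find out which distributions have an $\mathbf F_\pm$ that is continuous on all of $\mathbb R^d$. The boundary of the support cannot be ignored, since observations come arbitrarily close to it.

### 1.2. The continuity of center-outward distribution functions

Earlier results are of four types.

(a) *Convex supports.* Caffarelli (1992b) proved Hölder continuity up to the boundary for densities bounded away from zero and infinity on two bounded convex domains. Chen, Liu and Wang (2019) allow small perturbations of convex domains. For the spherical uniform reference, whose density has a pole at the origin, Figalli (2018) treats densities locally bounded away from zero and infinity on $\mathbb R^d$. Del Barrio, González-Sanz and Hallin (2020) consider the analogous class $\mathcal P_d^{\rm conv}$ with convex support; see, however, Section 3.2.

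(b) *Interior results.* For nonconvex supports, Caffarelli (1992a) and, in the center-outward setting, del Barrio and González-Sanz (2024) obtain continuity in the interior of the support. This yields uniform convergence over compact subsets of that interior, which does not imply (1.1).

(c) *Degenerate densities.* On convex domains, the density bounds can be replaced with a doubling condition over all ellipsoids (Caffarelli 1992b; Jhaveri and Savin 2022). That condition in general fails on nonconvex domains. It also fails for the spherical uniform.

(d) *The plane.* For $d=2$, a theorem of Alexandrov (1942) gives continuity whenever the density is locally bounded. An example of Pogorelov (1978) shows that this does not extend to $d\ge3$.

To our knowledge, (1.1) has therefore remained open for $d\ge3$ even for uniform distributions on smooth nonconvex domains. We establish (1.1) and (1.2) under conditions that involve Euclidean balls and slabs only.

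The proof works with sections of convex functions, as in Caffarelli's theory, but uses them differently. If $\mathbf F_\pm$ has a jump, the potential of the quantile function is affine on a segment, and the sections around that segment send a fixed share of their mass into thin slabs. If the distribution does not concentrate on slabs, much more mass lies next to them. We show that this forces the existence of a nearby section with comparable height and much larger volume. Iteration then produces a section larger than the unit ball.

### 1.3. Outline of the paper

Section 2 states the assumptions, the Glivenko–Cantelli theorem (Theorem 2.1) and its quantitative form (Theorem 2.2). Section 3 computes the worst-case limiting error for an arbitrary density and shows that neither assumption can be dropped. Section 4 lists open questions. Proofs are in Appendices A and B.

### 1.4. Notation

Throughout, $d\ge2$, $\mathcal P_d$ is the family of absolutely continuous distributions on $\mathbb R^d$, and $\operatorname{spt}\mathrm P$ is the closed support of $\mathrm P$. We write $B(x,r)$ for open balls, $\mathbb S_d:=B(0,1)$, $|E|$ for Lebesgue measure, and $E^\eta$ for the closed $\eta$-neighborhood of $E$. A *slab* is the closed region between two parallel hyperplanes. The symbol $\#$ denotes push-forward, $W_1$ is the Wasserstein distance of order one, and $\asymp$ means equality up to factors bounded away from zero and infinity. Positive constants $c$ and $C$ may change from line to line.

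## 2. Glivenko–Cantelli without convexity

### 2.1. Center-outward distribution functions, grids, and interpolations

The *reference distribution* $\mathrm U$ is one of the following:

- the *spherical uniform* $\mathrm U_d$ used by Hallin et al. (2021), with density proportional to $\|u\|^{1-d}$ on $\mathbb S_d$;
- a *nonsingular* distribution on $\mathbb S_d$, that is, one with density bounded away from zero and infinity, such as the Lebesgue-uniform used by Boeckel et al. (2018).

We rely on McCann's (1995) theorem: an absolutely continuous distribution and an arbitrary one have exactly one coupling with cyclically monotone support, and that coupling is induced by the gradient of a convex function.

For $\mathrm P\in\mathcal P_d$, there is thus a lower semicontinuous convex $\psi$, finite on $\mathbb S_d$ and infinite outside $\overline{\mathbb S}_d$, such that $\nabla\psi\#\mathrm U=\mathrm P$. It is unique up to a constant. Its Legendre transform $\phi$ is finite and 1-Lipschitz, and $\mathbf F_\pm:=\nabla\phi$ pushes $\mathrm P$ forward to $\mathrm U$. Saying that $\mathbf F_\pm$ is continuous on $\mathbb R^d$ is equivalent to saying that $\phi$ is everywhere differentiable. The *medians* are the elements of the compact convex set $\mathbb M:=\partial\psi(0)$.

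A *grid* is a deterministic $n$-tuple of points of $\overline{\mathbb S}_d$, with empirical distribution $\mathrm U^{(n)}$. A sequence of grids is *admissible* if $\mathrm U^{(n)}\to\mathrm U$ weakly.

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $\mathrm P$. Then $\mathbf F_\pm^{(n)}$ is any assignment of the sample to the grid that minimizes the sum of squared distances. An *interpolation* is any extension $\overline{\mathbf F}{}^{(n)}_\pm$ of $\mathbf F^{(n)}_\pm$ satisfying $\overline{\mathbf F}{}^{(n)}_\pm(x)\in\partial\phi_n(x)$ for all $x$, for some convex 1-Lipschitz $\phi_n$. These definitions include the grids and the smooth interpolations of Hallin et al. (2021).

### 2.2. Assumptions and examples

**Assumption (A).** For every compact $E\subset\mathbb R^d$ and every $\varepsilon>0$, there exists $\delta>0$ such that

$$\mathrm P\big(B(x,r)\cap H\big)\le\varepsilon\,\mathrm P\big(B(x,2r)\big)$$

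for all $x\in E$, all $0<r\le\delta$, and all slabs $H$ of width at most $\delta r$.

This is a qualitative variant of the absolute decay condition used in Diophantine approximation by Kleinbock, Lindenstrauss and Weiss (2004).

Call a locally finite measure $\mu$ *doubling near $z$* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all balls $B(x,2r)$ contained in some neighborhood of $z$. This holds trivially outside the support. It also holds wherever the density is locally bounded away from zero and infinity. The second assumption is needed only because of the pole of $\mathrm U_d$.

**Assumption (B).** The distribution $\mathrm P$ is doubling near each of its medians.

Call $w\ge0$ a *doubling weight* if $w(x)\,dx$ is doubling near every point. Examples are:

- $\|x-z\|^a$ with $a>-d$;
- $\prod_j|x_j|^{a_j}$ with $a_j>-1$;
- $|g|^a$ with $a>0$ and $g\not\equiv0$ real-analytic on $\mathbb R^d$;
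- any of these times a factor locally bounded away from zero and infinity.

Call an open set $\Omega$ *plump* if, for every compact $E$, there is $c>0$ such that $\Omega\cap B(y,r)$ contains a ball of radius $cr$ whenever $y\in\Omega\cap E$ and $r\le c$. Open convex sets and Lipschitz domains are plump, and so are their finite unions.

**Proposition 2.1.** *A distribution $\mathrm P$ with density $f$ satisfies Assumption (A) in each of the following cases:*

*(i) $f=w\mathbf 1_\Omega$, with $w$ a doubling weight and $\Omega$ plump;*

*(ii) $f$ is log-concave;*

*(iii) $\mathrm P$ is a finite mixture of distributions satisfying Assumption (A).*

Case (i) contains $\mathcal P_d^{\rm conv}$. In that case, Assumption (B) holds as soon as no median lies on $\partial\Omega$. In particular, it is automatic when $\Omega=\mathbb R^d$.

### 2.3. Glivenko–Cantelli

**Theorem 2.1.** *Let $\mathrm P\in\mathcal P_d$ satisfy Assumption (A).*

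*(i) Suppose that $\mathrm U$ is nonsingular, or that $\mathrm U=\mathrm U_d$ and Assumption (B) holds. Then $\mathbf F_\pm$ is continuous on $\mathbb R^d$, and (1.1) and (1.2) hold almost surely, for every admissible sequence of grids and every choice of interpolations.*

*(ii) For $\mathrm U=\mathrm U_d$, without Assumption (B), the same conclusion holds if and only if $\phi$ is differentiable at every median.*

No moments are required. The support may be disconnected, in which case the quantile function is discontinuous and $\mathrm P\notin\mathcal P_d^\pm$.

### 2.4. Hölder continuity and rates

Define

$$\varepsilon_n:=W_1\Big(\frac1n\sum_{i=1}^n\delta_{\mathbf F_\pm(Z_i)},\mathrm U\Big)+W_1(\mathrm U^{(n)},\mathrm U).$$

The law of $\varepsilon_n$ does not depend on $\mathrm P$. Its first term is almost surely $O(n^{-1/(d+2)})$, by Theorem 2 of Fournier and Guillin (2015) and the Borel–Cantelli lemma.

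**Theorem 2.2.** *Let the assumptions of Theorem 2.1(i) hold, and let $\operatorname{spt}\mathrm P$ be bounded. There exist positive $C$, $\alpha$ and $\gamma$, depending only on $\mathrm P$ and $\mathrm U$, such that*

*(i) $\|\mathbf F_\pm(x)-\mathbf F_\pm(y)\|\le C\|x-y\|^\alpha$ for all $x,y\in\mathbb R^d$;*

*(ii) almost surely, for every $n$, every grid and every interpolation,*

$$\sup_{x\in\mathbb R^d}\|\overline{\mathbf F}{}^{(n)}_\pm(x)-\mathbf F_\pm(x)\|\le C\varepsilon_n^{\gamma}.$$

**Remark 2.1.** For nonsingular references, the proof of part (i) applies with any convex body in place of the ball. Hence, for densities bounded away from zero and infinity, the quadratic optimal transport from *any* bounded Lipschitz domain onto a bounded convex domain is Hölder continuous up to the boundary. This removes the convexity of the source from the Hölder estimate of Caffarelli (1992b).

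## 3. The limits of the Glivenko–Cantelli property

### 3.1. The limiting error under an arbitrary density

Let $J(\mathrm P):=\sup_x\operatorname{diam}\partial\phi(x)$ denote the largest jump of $\mathbf F_\pm$.

**Proposition 3.1.** *Let $\mathrm P\in\mathcal P_d$.*

*(i) Almost surely, for every admissible sequence of grids and every choice of interpolations,*

$$\limsup_{n\to\infty}\ \sup_{x\in\mathbb R^d}\ \sup_{u\in\partial\phi(x)}\|\overline{\mathbf F}{}^{(n)}_\pm(x)-u\|\le J(\mathrm P).$$

*(ii) There exists an admissible sequence of grids for which, almost surely,*

$$\limsup_{n\to\infty}\max_{1\le i\le n}\|\mathbf F^{(n)}_\pm(Z_i)-\mathbf F_\pm(Z_i)\|=J(\mathrm P).$$

Thus (1.1) holds for all admissible grids exactly when $\mathbf F_\pm$ is continuous on $\mathbb R^d$. For $J(\mathrm P)=0$, part (i) is essentially Theorem 1.1(d) of Segers (2022), and our proof follows the compactness argument used there and in Hallin et al. (2021). The grids in part (ii) need not have the product form of the latter paper.

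### 3.2. Two counterexamples

**Proposition 3.2.** *Let $d\ge3$.*

*(i) For every reference $\mathrm U$, some $\mathrm P\in\mathcal P_d$ satisfies Assumption (B) and has $J(\mathrm P)>0$. For nonsingular $\mathrm U$, its density is $\asymp\mathbf 1_\Omega$ for a bounded open set $\Omega$.*

*(ii) Let $\mathrm U=\mathrm U_d$ and $0<b<d-2$. There exist a bounded open convex set $\Omega\subset\{x_1>0\}$ and a distribution $\mathrm P$ with density $\asymp x_1^{d-3-b}\mathbf 1_\Omega$ such that Assumption (A) holds and $J(\mathrm P)\ge1$.*

Part (i) is Pogorelov's example. In part (ii), the median is a boundary point of $\Omega$, and an entire radius of the ball is mapped to it. In both cases (1.2) fails for every grid and every continuous interpolation, since a uniform limit of continuous maps has no jump.

**Remark 3.1.** For $d\ge4$ and $b=d-3$, part (ii) gives a member of $\mathcal P_d^{\rm conv}$. The inclusion $\mathcal P_d^{\rm conv}\subset\mathcal P_d^\pm$, stated in Proposition 2.3 of Hallin et al. (2021) on the basis of del Barrio et al. (2020), therefore needs an additional condition when $d\ge4$. Their Glivenko–Cantelli theorem over $\mathcal P_d^\pm$ is unaffected, as is the result of Figalli (2018).

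The median, and the ranks missing from the range of $\mathbf F_\pm$, are studied in the recent preprint arXiv:2612.45031. Part (ii) may overlap with that work, and we claim no priority for the phenomenon. Its role here is to show that Assumption (B) cannot be omitted.

## 4. Conclusions and perspectives

Uniform consistency of center-outward ranks and signs does not depend on the convexity of the support. It can fail only if the distribution concentrates near hyperplanes at small scales or, under the spherical uniform reference, is irregular at a median. Three questions are left open.

(i) Is Assumption (B) superfluous for $d=2$? Is it superfluous for $d=3$ when the density is bounded away from zero and infinity on a plump set?

(ii) Is the continuity of $\mathbf F_\pm$ necessary for (1.1) along one prescribed sequence of grids?

(iii) What are the best exponents in Theorem 2.2? Our proof makes no attempt to optimize them.

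## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2.1

*(i)* Let $\mu:=w\,dx$. By compactness, $\mu$ has a common doubling constant for all small balls centered in a given compact set.

Let $H$ be a slab of width at most $\delta r$, with unit normal $e$ and middle hyperplane $H_0$. For $\delta r\le s\le r/4$, take a maximal $s$-separated subset $\{x_j\}$ of $B(x,r)\cap H$. The balls $B(x_j,s)$ cover that set. The balls $B(x_j+3se,s/2)$ are disjoint, have mass at least $c\mu(B(x_j,s))$, and lie in

$$L_s:=B(x,2r)\cap\{2s<\operatorname{dist}(\cdot,H_0)<4s\}.$$

Hence $\mu(B(x,r)\cap H)\le C\mu(L_s)$. The layers $L_s$ with $s=r/4,r/8,\dots$ are disjoint. Summing over them gives, for small $\delta$,

$$\mu(B(x,r)\cap H)\le C\mu(B(x,2r))/\log(1/\delta).$$

If $B(x,r)$ misses $\Omega$, there is nothing to prove. Otherwise, $\Omega\cap B(x,2r)$ contains a ball of radius $cr$, so $\mu(B(x,2r))\le C\,\mathrm P(B(x,2r))$ by doubling. Assumption (A) follows.

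*(ii)* A log-concave density is bounded, and $f\ge c\sup f$ on some ball $B_0$, with $c\le1$. Therefore $f\ge cf(y)$ on $(1-t)y+tB_0$ for all $y$ and $0<t<1$. For $y$ in a compact set and small $r$, this gives $f(y)\le Cr^{-d}\mathrm P(B(y,r))$. Integration over $B(x,r)\cap H$ yields $\mathrm P(B(x,r)\cap H)\le C\delta\,\mathrm P(B(x,2r))$.

*(iii)* The inequality in Assumption (A) is linear in $\mathrm P$. $\square$

The doubling property of power weights is classical. For $|g|^a$, choose $k$ such that some derivative of $g$ of order $k$ is nonzero at $z$. For $x$ near $z$, the function $y\mapsto g(x+ry)$ equals a polynomial of degree at most $k$ and norm at least $cr^k$, up to an error $O(r^{k+1})$ on $B(0,2)$. Doubling follows from the compactness of the unit sphere in that space of polynomials.

### A.2. Two lemmas on sections

Put

$$D(x,u):=\phi(x)+\psi(u)-\langle x,u\rangle\ge0 .$$

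This function is lower semicontinuous and convex in $u$, and it vanishes exactly when $u\in\partial\phi(x)$. If $v\in\partial\phi(y)$, the subgradient inequality for $\psi$ at $v$ gives, for all $x$ and $u$,

$$D(x,v)\le D(x,u)+\langle y-x,v-u\rangle.\tag{A.1}$$

The *section* with slope $x$ and height $h>0$ is the compact convex set

$$S(x,h):=\{u:D(x,u)\le h\}\subset\overline{\mathbb S}_d .$$

For $x$ in a bounded set, $D(x,\cdot)$ is uniformly bounded on $B(0,1/2)$. Contracting that ball towards a point of $\partial\phi(x)$ shows that, uniformly over such $x$,

$$|S(x,h)|\ge ch^d,\qquad 0<h\le1.\tag{A.2}$$

Given a section $S=S(x,h)$, let $\ell$ be its diameter and $\bar u$ its centroid. Define

$$S_0:=\tfrac12(S+\bar u),\qquad X:=\partial\psi(S_0)\cap\operatorname{spt}\mathrm P,\qquad\Lambda:=2d+4 .$$

Since $S_0$ is a compact subset of $\mathbb S_d$, the set $X$ is compact. Moreover,

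$$\mathrm P(X)\ge\mathrm U(S_0)>0 .\tag{A.3}$$

**Lemma A.1.** *The set $X$ lies in a slab of width $4(d+1)h/\ell$. For $x'\in X$, the section $S':=S(x',\Lambda h)$ has the following properties.*

*(i) $D(x',\cdot)\le(\Lambda-1)h$ on $S$. In particular, $S\subset S'$.*

*(ii) If $S'\subset S^\eta$ for some $\eta>0$, then $\partial\phi(y)\subset S'$ for all $y\in B(x',h/\eta)$.*

*(iii) If $|S'|\le\kappa|S|$, then $S'\subset\widehat S:=\bar u+d(d+1)\kappa(S-\bar u)$.*

*Proof.* The classical centroid inclusion $\bar u-S\subset d(S-\bar u)$ gives $S-S\subset(d+1)(S-\bar u)$. Hence $u+z/(2d+2)\in S$ for all $u\in S_0$ and $z\in S-S$. If $x'\in\partial\psi(u)$, then

$$h\ge D\Big(x,u+\frac z{2d+2}\Big)-D(x,u)\ge\frac{\langle x'-x,z\rangle}{2d+2}.$$

Thus $|\langle x'-x,z\rangle|\le(2d+2)h$ for all $z\in S-S$. Choosing $z$ of length $\ell$ gives the slab.

*(i)* With the same $u$, every $v\in S$ satisfies

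$$D(x',v)=D(x,v)-D(x,u)-\langle x'-x,v-u\rangle\le(2d+3)h .$$

*(ii)* Let $v\in\partial\phi(y)$, and let $u$ now be the point of $S$ nearest to $v$. By (A.1), part (i) and convexity, every $v'$ in the segment $[u,v]$ satisfies

$$D(x',v')\le(\Lambda-1)h+\|y-x'\|\,\|v'-u\|.$$

Also, $\operatorname{dist}(v',S)=\|v'-u\|$. If $\|v-u\|>\eta$, a point $v'$ with $\|v'-u\|$ slightly larger than $\eta$ would belong to $S'\setminus S^\eta$, which is empty. So $\|v-u\|\le\eta$, and taking $v'=v$ shows that $v\in S'$.

*(iii)* Let $v\in S'$ with $z:=v-\bar u\ne0$. Let $p$ be the $(d-1)$-volume of the projection of $S$ onto $z^\perp$, and let $\lambda$ be the length of the longest chord of $S$ parallel to $z$. Then $|S|\le\lambda p$.

The Steiner symmetral of $S'$ in direction $z$ contains a double cone with base of volume $p$ and total height $\|z\|$. Hence $|S'|\ge\|z\|p/d$. It follows that $\|z\|\le d\kappa\lambda$, that is, $z\in d\kappa(S-S)\subset d(d+1)\kappa(S-\bar u)$. $\square$

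Under Assumption (B), the compactness of $\mathbb M$ provides $\rho>0$ and $A\ge1$ such that

$$\mathrm P(B(y,2s))\le A\,\mathrm P(B(y,s)),\qquad y\in\mathbb M^{2\rho},\ 0<s\le2\rho.\tag{A.4}$$

The next lemma is the main step. In case (c), we work with the end of the section that lies away from the origin, an idea borrowed from Figalli (2018).

**Lemma A.2.** *Let Assumption (A) hold. Fix a compact set $E$, $\kappa\ge1$ and $\theta\in(0,1]$. There exists $\tau\in(0,1)$ with the following property. Let $S=S(x,h)$ satisfy $X\subset E$, $h\le\tau^2\ell$, and one of the conditions*

*(a) $\mathrm U$ is nonsingular;*

*(b) $\mathrm U=\mathrm U_d$ and $\operatorname{dist}(0,S)\ge\theta\ell$;*

*(c) $\mathrm U=\mathrm U_d$, Assumption (B) holds, and $X\subset\mathbb M^\rho$.*

*Then, for some $x'\in X$, the section $S'=S(x',\Lambda h)\supset S$ satisfies*

$$|S'|>\kappa|S|\qquad\text{or}\qquad S'\not\subset S^{\tau\ell}.$$

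*Proof.* Let $\varepsilon>0$ be a number to be chosen at the end, and let $\delta$ be given by Assumption (A) for $E$ and $\varepsilon$. Take

$$\tau\le\min\Big\{\frac\delta{8(d+1)},\ \frac\theta2,\ \frac1{32\Lambda}\Big\},$$

and also $\tau\le\rho$ when Assumption (B) holds. Put $r:=h/(2\tau\ell)$, so that $r\le\tau/2$.

Suppose that the conclusion fails for every $x'\in X$. By Lemma A.1(ii) and (iii),

$$\partial\phi(y)\subset\widehat S\cap S^{\tau\ell}\qquad\text{whenever }\operatorname{dist}(y,X)<2r.\tag{A.5}$$

Let $\{x_j\}$ be a maximal $r$-separated subset of $X$. The set $X$ lies in a slab of width $8(d+1)\tau r\le\delta r$. Assumption (A) therefore gives

$$\mathrm P(X)\le\varepsilon\sum_j\mathrm P(B(x_j,2r)).$$

Let $u^*$ be a point of $S$ with maximal norm, and put $e:=u^*/\|u^*\|$. Note that $\|u^*\|\ge\ell/2$.

In cases (a) and (b), let $Y:=\bigcup_jB(x_j,2r)$. Each point belongs to at most $5^d$ of these balls. In case (c), let $Y:=\bigcup_jB(x_j+re,r/4)$. These balls are disjoint, and four applications of (A.4) give $\mathrm P(B(x_j,2r))\le A^4\,\mathrm P(B(x_j+re,r/4))$. In all cases, (A.5) applies on $Y$, and

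$$\mathrm P(X)\le C_1\varepsilon\,\mathrm P(Y),\tag{A.6}$$

with $C_1=5^d$ or $C_1=A^4$.

We claim that, in cases (b) and (c),

$$\|v\|\ge\theta\|u^*\|/4\qquad\text{for all }v\in\partial\phi(Y).\tag{A.7}$$

In case (b), (A.5) gives $\|v\|\ge\operatorname{dist}(0,S)/2$, while $\|u^*\|\le\operatorname{dist}(0,S)+\ell\le2\operatorname{dist}(0,S)/\theta$.

In case (c), let $v\in\partial\phi(x_j+\xi)$ with $\xi\in B(re,r/4)$. By (A.1) and Lemma A.1(i),

$$0\le D(x_j,v)\le\Lambda h+\langle\xi,v-u^*\rangle .$$

Since $r\|u^*\|\ge h/(4\tau)\ge8\Lambda h$, we obtain

$$\tfrac54r\|v\|\ge\langle\xi,v\rangle\ge\tfrac34r\|u^*\|-\Lambda h\ge\tfrac58r\|u^*\| .$$

This proves (A.7).

In all three cases, then, $\partial\phi(Y)$ lies in a Borel subset of $\widehat S$ on which the density of $\mathrm U$ is at most a constant times its infimum over $S_0$. Also, $|\widehat S|=(2d(d+1)\kappa)^d|S_0|$. Using $\mathbf F_\pm\#\mathrm P=\mathrm U$ and (A.3), we get

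$$\mathrm P(Y)\le C_2\,\mathrm U(S_0)\le C_2\,\mathrm P(X),$$

where $C_2$ depends only on $d$, $\kappa$, $\theta$ and $\mathrm U$. Neither $C_1$ nor $C_2$ depends on $\varepsilon$. Choosing $\varepsilon<1/(C_1C_2)$ contradicts (A.6), because $\mathrm P(X)>0$. $\square$

### A.3. Proof of Theorem 2.1

By Proposition 3.1(i), which is proved independently in Appendix B.1, it suffices to show that $\phi$ is everywhere differentiable. Suppose that it is not.

*Step 1: a maximal jump.* Choose $K=\partial\phi(x_0)$ of maximal dimension among all subdifferentials of $\phi$. Its diameter $\ell_0$ is positive, so it contains a point $u_0$ of the open ball.

If $K\subset\partial\phi(x)$, the two sets have the same affine hull. The function $D(x_0,\cdot)$ is affine on $\partial\phi(x)$ and vanishes on $K$, so it vanishes on all of $\partial\phi(x)$. Hence $\partial\phi(x)=K$. Put $L:=\{x:\partial\phi(x)=K\}$.

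*Step 2: sections containing $K$.* There is a function $\eta(h)$, tending to zero as $h\downarrow0$, such that for $h\le1$,

$$K\subset S(x,h)\quad\Longrightarrow\quad x\in L^{\eta(h)}\ \text{ and }\ S(x,h)\subset K^{\eta(h)}.\tag{A.8}$$

To see this, note that $E:=\{x:D(x,u_0)\le1\}$ is compact, because $\psi$ is bounded near $u_0$. It contains all the slopes concerned. If $K\subset S(x_k,h_k)$, $h_k\to0$ and $x_k\to x$, then $K\subset\partial\phi(x)$, so $x\in L$ by Step 1. By lower semicontinuity, every limit of points $v_k\in S(x_k,h_k)$ lies in $\partial\phi(x)=K$. This proves (A.8).

*Step 3: growth of volumes.* Let $S\supset K$ be a section of small height $h$. For each $x'\in X$, the section $S(x',\Lambda h)$ also contains $K$. By (A.8),

$$X\subset E\cap L^{\eta(\Lambda h)},\qquad S(x',\Lambda h)\subset S^{\eta(\Lambda h)}.\tag{A.9}$$

For all sufficiently small $h$, one of the cases of Lemma A.2 applies.

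- If $\mathrm U$ is nonsingular, case (a) applies.
- If $\mathrm U=\mathrm U_d$ and $0\notin K$, case (b) applies with $\theta=\operatorname{dist}(0,K)/4$.
- If $\mathrm U=\mathrm U_d$ and $0\in K$, then $L\subset\mathbb M$, and case (c) applies under Assumption (B).

Take $\kappa=\Lambda^{d+1}$. Since $\ell\ge\ell_0$, the condition $h\le\tau^2\ell$ holds for small $h$, and (A.9) excludes the second alternative of the lemma. There is thus $h_0\in(0,1)$ such that every section $S\supset K$ of height $h\le h_0$ is contained in a section of height $\Lambda h$ and volume at least $\Lambda^{d+1}|S|$.

Apply this $k$ times, starting from $S(x_0,\Lambda^{-k}h_0)$. By (A.2),

$$|\mathbb S_d|\ge\Lambda^{k(d+1)}\,c\,(\Lambda^{-k}h_0)^d=c\,h_0^d\,\Lambda^k .$$

This is impossible for large $k$, and part (i) follows.

Without Assumption (B), the same argument shows that $0\in K$. Then $x_0$ is a median at which $\phi$ is not differentiable. This proves the sufficiency in part (ii); the necessity is obvious. $\square$

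### A.4. Proof of Theorem 2.2

We first show that, for some $N\ge2$,

$$\big(\operatorname{diam}S(x,h)\big)^N\le Ch\qquad\text{for all }x\in\mathbb R^d,\ h>0.\tag{A.10}$$

By Lemma A.1(i), it is enough to consider $x\in E:=\operatorname{spt}\mathrm P$. The case $h>1$ is trivial. Let $\tau$ be given by Lemma A.2 for this $E$, with $\kappa=\Lambda^{d+1}$ and $\theta=1$.

There exists $h_0>0$ such that every section with slope in $E$ and height at most $h_0$ satisfies (a), (b) or (c). For nonsingular $\mathrm U$ there is nothing to check. For $\mathrm U=\mathrm U_d$, Theorem 2.1 and the compactness of $E$ imply that the diameters of these sections tend to zero uniformly with the height. A section violating (b) lies in $B(0,2\ell)$. For small heights it then satisfies (c), by the upper semicontinuity of $\partial\psi$ at the origin.

Let

$$m(S):=\int\max_{u\in S}\langle u,e\rangle\,d\sigma(e),$$

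where $\sigma$ is the uniform distribution on the unit sphere. This functional is monotone under inclusion, and $c\ell\le m(S)\le\ell$.

Suppose that $S'\supset S$ is convex and $S'\not\subset S^{\tau\ell}$. Choose $v\in S'$ at distance $\tau\ell$ from $S$, and let $e_0$ be the unit vector pointing to $v$ from its projection onto $S$. For $\|e-e_0\|\le\tau/4$ and $u\in S$, we have $\langle v-u,e\rangle\ge\tau\ell/2$. Hence $m(S')\ge(1+\tau')m(S)$, with $\tau'>0$ depending only on $\tau$ and $d$.

Fix $N_0\ge1$ such that $(1+\tau')^{N_0}\ge\kappa$. Either alternative of Lemma A.2 now multiplies $|S|\,m(S)^{N_0}$ by at least $\kappa$.

Start from $S(x,h)$, of diameter $\ell$. Let $k\ge0$ be the least integer such that $\Lambda^kh>\min(h_0,\tau^2\ell)$. Slopes stay in $E$ and diameters do not decrease, so the lemma can be applied $k$ times. The last section lies in the unit ball. Together with (A.2), this gives

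$$\Lambda^{k(d+1)}h^d\ell^{N_0}\le C .$$

Since $\Lambda^k\ge c\ell/h$, inequality (A.10) follows with $N=N_0+d+1$. Consequently,

$$\|u-\mathbf F_\pm(x)\|^N\le C\,D(x,u),\qquad x\in\mathbb R^d,\ u\in\overline{\mathbb S}_d.\tag{A.11}$$

*(i)* By (A.1),

$$D(x,\mathbf F_\pm(y))\le\langle y-x,\mathbf F_\pm(y)-\mathbf F_\pm(x)\rangle\le2\|x-y\|.\tag{A.12}$$

The claim follows from (A.11), with $\alpha=1/N$.

*(ii)* Choose $R$ such that $E\subset B(0,R)$, and write $U_i:=\mathbf F_\pm(Z_i)$ and $G_i:=\mathbf F^{(n)}_\pm(Z_i)$. The function $\psi$ is $R$-Lipschitz on $\overline{\mathbb S}_d$. Hence $D(Z_i,\cdot)$ is $2R$-Lipschitz there, and it vanishes at $U_i$.

Some permutation $(G_i')$ of the grid satisfies $\sum_i\|G_i'-U_i\|\le n\varepsilon_n$. The optimal assignment minimizes $\sum_iD(Z_i,G_i)$. The usual duality-gap argument and (A.11) therefore give

$$\frac1n\sum_i\|G_i-U_i\|^N\le\frac Cn\sum_iD(Z_i,G_i')\le C\varepsilon_n .$$

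Let $\beta:=C_0\varepsilon_n^{1/(N+d)}$, where $C_0$ is a large constant. We may assume $\beta\le1$. For every $u\in\overline{\mathbb S}_d$, the proportion of indices satisfying

$$\|U_i-u\|\le\beta\quad\text{and}\quad\|G_i-U_i\|\le\beta\tag{A.13}$$

is at least $\mathrm U(B(u,\beta/2))-2\varepsilon_n/\beta-C\varepsilon_n/\beta^N$. Since $\mathrm U(B(u,\beta/2))\ge c\beta^d$, this is positive when $C_0$ is large enough.

Fix $x$, and put $g:=\overline{\mathbf F}{}^{(n)}_\pm(x)$ and $v:=\mathbf F_\pm(x)$. Monotonicity gives $\langle Z_i-x,g-G_i\rangle\le0$ for all $i$.

If $\|x\|\le\beta^{-1/2}$, choose $i$ satisfying (A.13) for $u=(g+v)/2$. Then $g-G_i$ differs from $U_i-v$ by at most $3\beta$. By (A.12),

$$D(x,U_i)\le\langle Z_i-x,U_i-v\rangle\le3\beta(R+\|x\|)\le C\beta^{1/2}.$$

Hence $\|g-v\|\le2\beta+2\|U_i-v\|\le C\beta^{1/(2N)}$, by (A.11).

If $\|x\|>\beta^{-1/2}$, choose $i$ satisfying (A.13) for $u=x/\|x\|$. Then $\langle x,G_i-g\rangle\le\langle Z_i,G_i-g\rangle\le2R$, so

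$$\|g-u\|^2\le2(1-\langle u,g\rangle)\le4\beta+4R\beta^{1/2}.$$

The same bound holds for $v$, with $U_i$ in place of $G_i$. Thus $\|g-v\|\le C\beta^{1/4}$.

The claim follows with $\gamma=1/(2N(N+d))$. $\square$

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

*(i)* Work on the almost sure event on which the empirical distribution of the sample converges weakly to $\mathrm P$. Normalize $\phi_n(0)=\phi(0)$.

Every subsequence has a further subsequence along which two limits exist. The $\phi_n$ converge locally uniformly to a convex 1-Lipschitz $\tilde\phi$, and the empirical distributions of the pairs $(Z_i,\mathbf F_\pm^{(n)}(Z_i))$ converge to a coupling of $\mathrm P$ and $\mathrm U$. That coupling is supported on the graph of $\partial\tilde\phi$.

The Legendre transform $\tilde\phi^*$ is therefore finite on $\mathbb S_d$, infinite outside $\overline{\mathbb S}_d$, and satisfies $\nabla\tilde\phi^*\#\mathrm U=\mathrm P$. By the uniqueness of $\psi$ up to a constant, $\tilde\phi=\phi$. So $\phi_n\to\phi$ locally uniformly.

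Take $x_n\in\mathbb R^d$, $v_n\in\partial\phi_n(x_n)$ and $u_n\in\partial\phi(x_n)$. Pass to a subsequence along which $v_n\to v$ and $u_n\to u$. If $x_n$ has a finite limit point $x$, then $u,v\in\partial\phi(x)$, so $\|u-v\|\le J(\mathrm P)$.

Otherwise, we may assume that $\|x_n\|\to\infty$ and $e_n:=x_n/\|x_n\|\to e$. For fixed $s>0$ and large $n$, convexity gives $\langle v_n,e_n\rangle\ge(\phi_n(se_n)-\phi_n(0))/s$. Therefore

$$\langle v,e\rangle\ge\lim_{s\to\infty}\frac{\phi(se)-\phi(0)}s=1,$$

and $v=e$. Likewise $u=e$. This proves (i).

*(ii)* Assume that $J(\mathrm P)>0$, and fix $0<j<J(\mathrm P)$. Choose $a$ and $b$ in a common subdifferential of $\phi$, and $u$ in the open segment between them, such that $\|b-u\|>j$. Put $e:=(b-a)/\|b-a\|$.

Since $u\in\mathbb S_d$, the map $\nabla\psi$ is bounded near $u$. Hence some pair $(x,u)$ lies in the support of the law of $(Z,\mathbf F_\pm(Z))$, where $Z\sim\mathrm P$. The nonnegative function $D(x,\cdot)$ is affine on $[a,b]$ and vanishes at $u$. It follows that $b\in\partial\phi(x)$.

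For $t>0$, put $T_t:=\mathbf F_\pm(\cdot+te)$ and $\nu_t:=T_t\#\mathrm P$. The support of the law of $(Z,\mathbf F_\pm(Z),T_t(Z))$ contains a point $(x,u,v)$ with $v\in\partial\phi(x+te)$. Monotonicity gives $\langle v-b,e\rangle\ge0$, so $\|v-u\|>j$. Thus

$$\mathrm P\big(\|T_t-\mathbf F_\pm\|>j\big)>0.\tag{B.1}$$

Moreover, $\nu_t\to\mathrm U$ weakly as $t\downarrow0$, because $\partial\phi$ is continuous at every point of differentiability.

Fix $t$ and use grids whose empirical distributions converge to $\nu_t$. Almost surely, the empirical distributions of the triples $(Z_i,\mathbf F_\pm(Z_i),\mathbf F_\pm^{(n)}(Z_i))$ converge weakly to the law of $(Z,\mathbf F_\pm(Z),T_t(Z))$. Indeed, the first two coordinates of any limit are identified by the law of large numbers. The first and third form a cyclically monotone coupling of $\mathrm P$ and $\nu_t$, which McCann's theorem identifies. By (B.1), the maximum in (1.1) exceeds $j$ with probability tending to one.

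Now take $j_k\uparrow J(\mathrm P)$. We can choose increasing sample sizes $n_k$ and grids with $W_1(\mathrm U^{(n_k)},\mathrm U)\le1/k$ for which that maximum exceeds $j_k$ with probability at least $1-2^{-k}$. For the remaining sample sizes, use any admissible grids. The Borel–Cantelli lemma and part (i) complete the proof. $\square$

### B.2. Proof of Proposition 3.2

*(i)* Write $u=(t,u')$, and fix $z'\in\mathbb R^{d-1}$ with $\|z'\|=1/2$. On the closed unit ball, put

$$\psi(u):=r^pg(t),\qquad r:=\|u'-z'\|,\quad p:=2-2/d,\quad g(t):=1+t^2/8 .$$

For $r>0$, the Hessian has $d-2$ eigenvalues equal to $pr^{p-2}g$. The remaining $2\times2$ block has positive diagonal and determinant

$$pr^{2p-2}\big[(p-1)gg''-p(g')^2\big].$$

Since $p\ge4/3$, the bracket is at least $(p-1)/32$. Thus $\psi$ is convex, and $\det\nabla^2\psi\asymp r^{pd-2d+2}=1$ off the chord $\{r=0\}$.

Off that chord, $\nabla\psi$ is a diffeomorphism from the open ball onto a bounded open set $\Omega$. For nonsingular $\mathrm U$, the density of $\mathrm P:=\nabla\psi\#\mathrm U$ is therefore $\asymp\mathbf 1_\Omega$.

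The only median is $z:=\nabla\psi(0)\in\Omega$. Near it, the density is $\asymp1$ or $\asymp\|x-z\|^{1-d}$, according to the reference, so Assumption (B) holds. Finally, $\partial\phi(0)$ contains the whole chord, whence $J(\mathrm P)>0$.

*(ii)* Put $a:=2d-2$, $s:=a-b>d$ and $k:=a/s>1$. On the half-space $\{x_1>0\}$, define

$$\chi(x):=\frac{\|x\|^{a}}{x_1^{b}}=M(x)^s,\qquad M(x):=x_1g(y),$$

where $y:=(x_2,\dots,x_d)/x_1$ and $g(y):=(1+\|y\|^2)^{k/2}$. The function $M$ is the perspective of a convex function, so $M$ and $\chi$ are convex. The same reasoning shows that $\|x\|^{a'}/x_1^{b'}$ is convex whenever $b'\ge0$ and $a'\ge b'+1$.

*The support.* Direct differentiation gives

$$\|\nabla\chi(x)\|^2=a(a-2b)\frac{\|x\|^{2a-2}}{x_1^{2b}}+b^2\frac{\|x\|^{2a}}{x_1^{2b+2}} .$$

Since $a>2b$, both terms are positive and convex, and $\|\nabla\chi\|\asymp\chi/x_1\ge\|x\|^{s-1}$. Hence

$$\Omega:=\{x:x_1>0,\ \|\nabla\chi(x)\|<1\}$$

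is bounded, open and convex.

*The Jacobian.* Use the basis $(x/x_1,e_2,\dots,e_d)$, which has determinant one. In it, the quadratic form $\nabla^2M$ has matrix $\operatorname{diag}(0,\nabla^2g(y)/x_1)$, and the linear form $\nabla M$ has first coordinate $M/x_1$. Therefore

$$\det\nabla^2\chi=s^d(s-1)M^{(s-1)d+1}x_1^{-d-1}\det\nabla^2g(y).$$

Since $k>1$, all eigenvalues of $\nabla^2g(y)$ are $\asymp g(y)/(1+\|y\|^2)=Mx_1/\|x\|^2$. This gives $\det\nabla^2\chi\asymp\chi^dx_1^{-2}\|x\|^{2-2d}$, and so

$$\|\nabla\chi\|^{1-d}\det\nabla^2\chi\asymp\chi\,x_1^{d-3}\|x\|^{2-2d}=x_1^{d-3-b}.\tag{B.2}$$

*The transport.* Extend $\chi$ by $0$ at the origin and by $+\infty$ at all other points with $x_1\le0$. The extension is convex, lower semicontinuous and superlinear, so $\partial\chi$ maps onto $\mathbb R^d$. By homogeneity, $\partial\chi(0)$ is the ray $\{-te_1:t\ge0\}$.

Thus $\nabla\chi$ is a diffeomorphism from $\Omega$ onto $\mathbb S_d$ minus a null set. Let $\mathrm P:=\nabla\chi^*\#\mathrm U_d$. Its density on $\Omega$ is a constant multiple of the left-hand side of (B.2), and it vanishes elsewhere. Since $d-3-b>-1$, Proposition 2.1(i) shows that Assumption (A) holds.

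The potential of $\mathrm P$ is $\psi=\chi^*$ on $\overline{\mathbb S}_d$. Its minimizers form the radius $\partial\chi(0)\cap\overline{\mathbb S}_d=[-e_1,0]$. Hence $\partial\phi(0)=[-e_1,0]$, and $J(\mathrm P)\ge1$. $\square$
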